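# ON AN ELEMENTARY PROOF OF CONVERGENCE FOR THE METHOD OF STOCHASTIC QUASI-GRADIENTS

Claude

*Autonomous unpublished manuscript*

Theorem 1 of Ermol'ev [1] gives conditions under which the projected stochastic quasi-gradient method, applied to a solvable convex problem in $\mathbf R^n$, is quasi-Fejér and converges to a solution with probability 1. This note derives the convergence from one telescoping inequality, with no martingale theory and no separability argument. As in [1], the estimates may be biased, the function nonsmooth, and the solution set unbounded. We make explicit three conventions of the original proof: the normalizing factor is bounded (we need this only at biased steps), the quasi-Fejér constants may depend on the solution, and the quasi-Fejér inequality is in general asserted only at feasible iterates. Examples show that none of them can be dropped.

## BASIC DEFINITIONS

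We write $\mathbf M$ for expectation and $\mathbf M_t$ for conditional expectation given $\mathcal F_t$, where $\mathcal F_0\subset\mathcal F_1\subset\cdots$ are $\sigma$-algebras. Relations between random variables hold with probability 1.

An adapted sequence of square-integrable vectors $z^t$ is *random quasi-Fejér* with respect to $\mathfrak A\subset\mathbf R^n$ if for each $y\in\mathfrak A$ there are numbers $g_t=g_t(y)\ge0$ such that

$$\mathbf M_t\|z^{t+1}-y\|^2\le\|z^t-y\|^2+g_t,\qquad \sum_t g_t<\infty. \tag{1}$$

The simplest earlier proof of convergence known to us has three stages.

1. The supermartingale convergence theorem, often in the form due to Robbins and Siegmund [2], shows that $\|z^t-y\|$ converges for each fixed solution $y$.
2. A countable dense set of solutions is used to make the exceptional null set independent of $y$. This stage is left implicit in [1].
3. One finds a limit point that is a solution, and takes it as $y$.

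The argument appears in [3] and, in abstract form, in [4, Proposition 2.3]. Recent work such as [5] still builds on it. The following lemma will take the place of the first two stages.

**LEMMA.** *Let $u_t,a_t$ $(t\ge s)$ be nonnegative adapted random variables with $\mathbf Mu_s<\infty$. Let $b_t\ge0$, $\sigma_t\ge0$ and $\delta>0$ be numbers with $\sum_{t\ge s}b_t<\infty$ and $\sum_{t\ge s}\sigma_t^2\le\delta^2$. Suppose that*

$$\mathbf M_tu_{t+1}^2+a_t\le u_t^2+2b_tu_t+\sigma_t^2,\qquad t\ge s. \tag{2}$$

*Then $R=\max\{\delta,\sup_{t\ge s}u_t\}$ satisfies*

$$\mathbf MR+\sum_{t\ge s}\mathbf M\frac{a_t}{R}\le2\Big(\mathbf Mu_s+\delta+\sum_{t\ge s}b_t\Big). \tag{3}$$

To prove this, put $R_t=\max\{\delta,u_s,\dots,u_t\}$ and $V_t=R_t+u_t^2/R_t$. Then

$$V_{t+1}\le R_t+\frac{u_{t+1}^2}{R_t}. \tag{4}$$

Indeed, if $u_{t+1}\le R_t$, the two sides coincide. Otherwise $V_{t+1}=2u_{t+1}$, and (4) says that $(u_{t+1}-R_t)^2\ge0$.

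Since $R_t$ is $\mathcal F_t$-measurable and $R_t\ge\max\{u_t,\delta\}$, inequalities (4) and (2) give

$$\mathbf M_tV_{t+1}+\frac{a_t}{R_t}\le V_t+2b_t+\frac{\sigma_t^2}{\delta}.$$

Take expectations and sum over $t=s,\dots,N$. Use $V_s\le\delta+2u_s$ on the right, and $V_{N+1}\ge R_{N+1}$ and $R_t\le R$ on the left. Monotone convergence as $N\to\infty$ yields (3). ∎

The device in this proof is borrowed from the theory of maximal inequalities. For $a_t=b_t=\sigma_t=0$ and $\delta\to0$, (3) is the classical bound $\mathbf M\sup_t\sqrt{X_t}\le2\mathbf M\sqrt{X_s}$ for a nonnegative supermartingale $X_t$. The function $V_t$ is of Azéma–Yor type [6]. Pathwise proofs of such bounds are developed in [6–8], with exponents below 1 treated in [8], and a square divided by a running maximum is used in [9, Section 4].

We also borrow the idea of comparing the iterates with a random solution chosen from the past of the process. Pischke and Powell [10] use it, extending an argument of [11] based on Ville's inequality, and they credit related work of Combettes and Madariaga. Theirs is the closest approach known to us. It gives rates of convergence under an assumed modulus of regularity, which relates the expected residual to the expected distance from the solution set. Here no modulus is assumed, because the two terms on the left of (3) supply what is needed.

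## CONVERGENCE OF THE METHOD

Let $F:\mathbf R^n\to\mathbf R$ be convex, hence continuous, and let $\mathfrak D\subset\mathbf R^n$ be closed and convex. We assume that $F$ attains its minimum $F^*$ over $\mathfrak D$. The set $\mathfrak D^*$ of minimizers is then nonempty, closed and convex. By $\hat F_x(x)$ we denote a subgradient, so that

$$F(y)-F(x)\ge(\hat F_x(x),y-x)\quad\text{for all }y. \tag{5}$$

Let $\pi:\mathbf R^n\to\mathfrak D$ be any Borel map with $\|\pi(x)-y\|\le\|x-y\|$ for all $y\in\mathfrak D$. The method starts from a point $x^0$ with $\mathbf M\|x^0\|^2<\infty$ and is given by

$$x^{s+1}=\pi(x^s-\varrho_s\gamma_s\xi^s),\qquad s=0,1,\dots, \tag{6}$$

$$\mathbf M_s\xi^s=c_s\hat F_x(x^s)+m^s,\qquad c_s\ge l_s,\qquad\|m^s\|\le r_s. \tag{7}$$

Here $\mathcal F_s$ is generated by $x^0,\dots,x^s$, and $\varrho_s,l_s,r_s$ are nonnegative numbers. (Since [1] assumes $c_s\ge0$, taking $l_s\ge0$ loses nothing.) The quantities $\gamma_s$, $c_s$, $m^s$, $\hat F_x(x^s)$, and $h_s\ge0$ below, are $\mathcal F_s$-measurable. Let $\tau_s$ be the indicator of the event $m^s\ne0$.

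**THEOREM** (Ermol'ev [1]). *Suppose that for every $B$ there is a constant $H_B$ such that, for all $s$,*

$$\mathbf M_s\|\xi^s\|^2\le h_s^2,\qquad\text{and}\quad h_s\le H_B\ \text{ whenever }\max_{k\le s}\|x^k\|\le B. \tag{8}$$

*Suppose also that, for some constants $\underline\gamma,\bar\gamma,\gamma^*$,*

$$0<\underline\gamma\le\gamma_s(\tau_s\|x^s\|+h_s)\le\bar\gamma, \tag{9}$$

$$\tau_s\gamma_s\le\gamma^*, \tag{10}$$

*and that*

$$\sum_s\varrho_sr_s<\infty,\qquad\sum_s\varrho_s^2<\infty. \tag{11}$$

*Then:*

a) *the sequence $x^1,x^2,\dots$ is random quasi-Fejér with respect to $\mathfrak D^*$, and so is $x^0,x^1,\dots$ if $x^0$ lies in $\mathfrak D$ or is bounded (for instance, nonrandom);*

b) *if moreover*

$$\sum_s\varrho_sl_s=\infty, \tag{12}$$

*then $x^s$ converges with probability 1 to a point of $\mathfrak D^*$.*

Conditions (8), (9), (11), (12) are conditions (11)–(14) of [1]. The bound $\gamma_s\le\gamma^*$ is adopted in the course of the proof in [1], and (10) is a weaker form of it. It is vacuous for unbiased estimates. It also follows from (9) if $h_s\ge1$, which can be arranged by enlarging $h_s$ before choosing $\gamma_s$.

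We start the proof with the usual estimate for one step. By (8) and (9), $\mathbf M_t\|\gamma_t\xi^t\|^2\le\bar\gamma^2$, so every $x^t$ is square-integrable. Let $y$ be a square-integrable, $\mathcal F_t$-measurable point of $\mathfrak D^*$, and write $u_k=\|x^k-y\|$. By (6),

$$u_{t+1}^2\le u_t^2-2\varrho_t\gamma_t(\xi^t,x^t-y)+\varrho_t^2\|\gamma_t\xi^t\|^2. \tag{13}$$

Applying $\mathbf M_t$ and using (7) and (5), we find

$$\mathbf M_tu_{t+1}^2+a_t\le u_t^2+2\varrho_tr_t\tau_t\gamma_tu_t+\bar\gamma^2\varrho_t^2,\qquad a_t=2\varrho_tc_t\gamma_t\big(F(x^t)-F^*\big). \tag{14}$$

Here $a_t\ge0$ whenever $x^t\in\mathfrak D$, and so for all $t\ge1$.

For nonrandom $y$, conditions (9) and (10) give $\tau_t\gamma_tu_t\le\bar\gamma+\gamma^*\|y\|$. Hence (14) and (11) imply (1) at feasible iterates. If $x^0$ is merely bounded, (13) gives $\mathbf M_0u_1^2\le(u_0+\bar\gamma\varrho_0)^2$, which provides a constant $g_0$. This proves a).

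Now assume (12). For $s\ge1$, let $y^s$ be the point of $\mathfrak D^*$ nearest to $x^s$; it is a Lipschitz function of $x^s$. Put

$$d_s=\|x^s-y^s\|,\qquad \delta_s=\bar\gamma\Big(\sum_{t\ge s}\varrho_t^2\Big)^{1/2},\qquad Q_s=\max\Big\{\delta_s,\ \sup_{t\ge s}\|x^t-y^s\|\Big\}.$$

By (12), $\delta_s>0$. Inequality (14) holds with $y=y^s$ for all $t\ge s$. The lemma, with $b_t=\gamma^*\varrho_tr_t$ and $\sigma_t=\bar\gamma\varrho_t$, therefore gives

$$\mathbf MQ_s+\sum_{t\ge s}\mathbf M\frac{a_t}{Q_s}\le2\mathbf Md_s+\varepsilon_s,\qquad \varepsilon_s=2\delta_s+2\gamma^*\sum_{t\ge s}\varrho_tr_t\to0. \tag{15}$$

We use this inequality twice.

*First take $s=1$.* We obtain $\mathbf MQ_1<\infty$ and

$$\sum_{t\ge1}\varrho_tl_t\,\mathbf Mw_t<\infty,\qquad\text{where } w_t=\frac{\gamma_t\big(F(x^t)-F^*\big)}{Q_1}\ge0.$$

By (12), $\liminf\mathbf Mw_t=0$. Choose nonrandom indices $s_1<s_2<\cdots$ with $\sum_j\mathbf Mw_{s_j}<\infty$. Then almost every trajectory has $w_{s_j}\to0$ and $Q_1<\infty$.

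Such a trajectory is bounded by some integer $B$, so $\gamma_t\ge\underline\gamma/(B+H_B)$ for all $t$, by (8) and (9). Consequently $F(x^{s_j})\to F^*$. Every limit point of the bounded sequence $x^{s_j}$ thus lies in $\mathfrak D^*$, which means that $d_{s_j}\to0$. Since $d_t\le\|x^t-y^1\|\le Q_1$, dominated convergence gives $\mathbf Md_{s_j}\to0$.

*Now take $s=s_j$.* By (15), $\mathbf MQ_{s_j}\to0$, so $\inf_sQ_s=0$ with probability 1. In other words, for every $\eta>0$ some tail of the trajectory lies within $\eta$ of a single point of $\mathfrak D^*$. The trajectory is therefore a Cauchy sequence, and its limit belongs to the closed set $\mathfrak D^*$. This proves b). ∎

**Note 1.** Under the conditions of b), let $x^\infty$ be the limit. Since $\|x^t-x^\infty\|\le2Q_s$ for $t\ge s\ge1$, inequality (15) also gives

$$\mathbf M\sup_{t\ge s}\|x^t-x^\infty\|\le4\mathbf Md_s+2\varepsilon_s.$$

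The left side is nonincreasing in $s$ and tends to zero along $s_j$, so it tends to zero.

Furthermore, the proof of b) uses the upper bound in (9) only through $\gamma_sh_s\le\bar\gamma$. Thus b) remains true if (9) is replaced by $0<\underline\gamma\le\gamma_sh_s\le\bar\gamma$ and the other conditions are kept. Note 1 of [1] treats this normalization by a separate argument, assuming in addition a growth condition and $r_s/l_s\to0$.

**Note 2.** Without (10) the theorem is false. Take $\mathfrak D=\mathbf R$, $F(x)=|x-1|$, $x^0=0$ and $\varrho_{2k}=\varrho_{2k+1}=1/(k+1)$, with the nonrandom data

$$\begin{aligned}
s=2k:&\qquad \xi^s=m^s=r_s=h_s=2^{-k},\quad c_s=l_s=0,\quad\gamma_s=2^k;\\
s=2k+1:&\qquad \xi^s=-1,\quad m^s=r_s=0,\quad c_s=l_s=h_s=\gamma_s=1.
\end{aligned}$$

Then $x^{2k}=0$ and $x^{2k+1}=-1/(k+1)$. Conditions (7)–(9), (11) and (12) hold, with $\underline\gamma=\bar\gamma=1$. Yet $x^s\to0$, while $\mathfrak D^*=\{1\}$. Part a) fails too, since (1) would require $g_{2k}\ge2/(k+1)$.

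**Note 3.** The two conventions in part a) are also needed. First, $g_t$ must be allowed to depend on $y$, as it does in inequality (17) of [1]. If $F\equiv0$ on $\mathfrak D=\mathbf R$ and a nonrandom bias moves the iterate, then $|x^{t+1}-y|^2-|x^t-y|^2$ is unbounded above in $y$.

Second, a constant $g_0$ need not exist when $x^0$ is both infeasible and unbounded. In $\mathbf R^2$, let $F(x)=\max\{x_2,e^{-x_1}-1\}$ and $\mathfrak D=\{x_2\ge0\}$, so that $0\in\mathfrak D^*$, and let $\pi$ be the nearest-point map. Take $x^0=(T,-1)$, where $T\ge0$ is unbounded and square-integrable. With $c_0=e^T$, $m^0=0$, $\xi^0=(-1,0)$ and $\varrho_0=\gamma_0=h_0=1$, we get $x^1=(T+1,0)$ and $\|x^1\|^2-\|x^0\|^2=2T$. Part b) does cover such starting points.

## MINIMIZATION BY RANDOM SEARCH

As an illustration we check the conditions, including (10), for the random search scheme of [1] with one trial per step. Let $F$ be convex with an $L$-Lipschitz gradient $F_x$, and let $\mathfrak D^*\neq\emptyset$. Put

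$$\xi^s=\frac{F(x^s+\Delta_s\theta^s)-F(x^s)}{\Delta_s}\,\theta^s,\qquad \varrho_s=\Delta_s=\frac1{s+1},\qquad\gamma_s=\frac1{1+\|x^s\|},$$

where $\theta^s$ is uniform on $[-1,1]^n$ and independent of $\mathcal F_s$.

The difference quotient is within $Ln\Delta_s/2$ of $(F_x(x^s),\theta^s)$. Hence (7) holds with $c_s=l_s=1/3$ and $r_s=Ln^{3/2}\Delta_s/2$, and (8) holds with $h_s=C(1+\|x^s\|)$ for some $C>0$. Conditions (9)–(12) then hold with $\underline\gamma=C$, $\bar\gamma=C+1$ and $\gamma^*=1$. The process (6) therefore converges to a solution with probability 1.

## CONCLUSION

The one-step estimate (14) and the choice of a nonrandom subsequence come from [1]. The simplification is that everything else follows from (15). At $s=1$ it bounds the trajectory and brings it near the solution set. At $s=s_j$ it confines the whole tail to a small ball. Convergence of the distances $\|x^s-y\|$ never has to be established, so neither the supermartingale convergence theorem nor a common null set for all solutions is required. The only probabilistic tools are the basic rules of conditional expectation and the monotone and dominated convergence theorems.

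Finite dimension is used in passing from $F(x^{s_j})\to F^*$ to $d_{s_j}\to0$. We make no claim about weak convergence in Hilbert space, or about Theorems 2 and 3 of [1].

## LITERATURE CITED

1. Yu. M. Ermol'ev, "On the method of generalized stochastic gradients and quasi-Féjer sequences," Kibernetika, 5, no. 2, 73–84, 1969.
2. H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in: Optimizing Methods in Statistics, Academic Press, New York, 233–257, 1971.
3. D. P. Bertsekas, "Incremental proximal methods for large scale convex optimization," Math. Program., 129, 163–196, 2011.
4. P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," SIAM J. Optim., 25, no. 2, 2015; arXiv:1404.7536.
5. J. I. Madariaga, "Convergence of the iterates of the stochastic proximal gradient method," arXiv:2604.13388, 2026.
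6. J. Obłój and M. Yor, "On local martingale and its supremum: harmonic functions and beyond," in: From Stochastic Calculus to Mathematical Finance, Springer, Berlin, 517–533, 2006.
7. B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," Ann. Appl. Probab., 23, no. 4, 1494–1505, 2013.
8. J. Obłój, P. Spoida, and N. Touzi, "Martingale inequalities for the maximum via pathwise arguments," arXiv:1409.6255, 2014.
9. M. Beiglböck and P. Siorpaes, "Pathwise versions of the Burkholder–Davis–Gundy inequality," Bernoulli, 21, no. 1, 360–373, 2015.
10. N. Pischke and T. Powell, "Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces," arXiv:2605.06129, 2026.
11. M. Neri, N. Pischke, and T. Powell, "An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation," arXiv:2504.12922, 2025.
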